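\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{A Lower Bound for Every Symmetric Choice\\ of a Row in an I.I.D.\ Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The row-by-row min-max algorithm reads on average $M_{nk}$ entries of an $n\times k$ matrix with independent uniform entries. We take any rule for choosing a row that treats the rows alike and ignores the order of the entries inside each row. We prove that no algorithm finds the chosen row within $cM_{nk}$ reads with probability above $c+o(1)$, as $n\to\infty$, uniformly in $k$ and in the rule. For $c\le1$ the min-max algorithm attains this bound. We also find the exact least mean cost over all rules that minimize a symmetric row score without ties, for algorithms that never err and read the chosen row in full. Only the maximum, up to relabelling of values, attains it.
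\end{abstract}

\section{The Min-max Rule and Its Rivals}

Let $A$ be an $n\times k$ matrix with independent uniform entries, and suppose that we pay only for reading entries. The usual way to find $\min_i\max_jA_{ij}$ takes the rows in order and leaves a row as soon as an entry exceeds the least row maximum found so far. Cis{\l}o [1] calculated its mean cost $M_{nk}$ exactly. For large $n$ and $k\gg\log n$ the cost is about $nk/\log n$. We ask whether more can be saved, either by a better algorithm or by replacing the min-max with another criterion for choosing a row.

A better algorithm does save something. In the matrix
$$
\begin{matrix}
11&\underline{3}&\underline{\mathbf{15}}&\underline{6}\\
4&\mathbf{13}&\underline{9}&\underline{2}\\
5&1&\mathbf{8}&7\\
14&\underline{10}&\underline{\mathbf{16}}&\underline{12}
\end{matrix}
$$
with row maxima in bold, the row-by-row algorithm reads 13 entries. The following best-first algorithm skips the underlined entries and reads 8.
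\begin{verbatim}
FOR i=1 TO n
    len[i]=0, top[i]=-infinity
REPEAT
    i = a row with the least top[i]
    IF len[i]=k THEN RETURN i
    len[i]=len[i]+1
    top[i]=max(top[i], A[i][len[i]])
\end{verbatim}

There are many other criteria. One can choose the row with the least sum or the least median. One can also compare the rows with each other, for instance by adding the ranks of their entries in the whole matrix, or by taking the row whose empirical distribution is farthest from the others. All these rules treat the rows alike and ignore the order inside each row.

We show that for \emph{every} rule with these two symmetries, $cM_{nk}$ reads find the chosen row with probability at most $c+o(1)$ as $n\to\infty$. The algorithm of [1] attains this for $c\le1$. In this sense it cannot be improved even if we may change the problem. For rules that minimize a symmetric score without ties, we also obtain an exact bound on the mean cost of finding and reading the chosen row without error. Finally, we give a rule for square matrices that is symmetric under permutations of rows and of whole columns, and whose choice is found with probability near one in $O(n^{3/2})$ reads. The precise statements are in Section 5.

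Earlier work on game trees keeps the min-max criterion fixed. Knuth and Moore [2] found the logarithmic saving. Pearl [3] and Tarsi [4] showed that alpha-beta pruning has the optimal exponential growth rate on deep random trees. The best-first algorithm is the depth-two case of Stockman's SSS* [5], whose mean cost was studied by Roizen and Pearl [6]. Its optimality for the min-max alone follows from a simple certificate argument, and our contribution is the comparison with all other rules.

Benjamini, Schramm and Wilson [7] note that tribes, the Boolean min-max, saves a logarithmic factor. They also construct functions of $N$ bits, invariant under a transitive group, that need only about $\sqrt N$ reads. Our example borrows their use of cycles of random pointers. Lai et al.\ [8] and Malloy, Tang and Nowak [9] study the search for a rare sequence when each sequence has independent terms from one of two given laws. Our Lemma 2 plays the role of the lower bound in [9], but it needs no independence among the entries of the chosen row.

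\section{Two ways of reading}

Throughout, $n\ge2$, logarithms are natural, and $P$ and $\E$ refer to independent uniform entries in $[0,1]$. All functions are measurable.

A \emph{symmetric rule} is a probability vector $w(A)=(w_1(A),\dots,w_n(A))$ with two properties:
\begin{itemize}
\item permuting the entries of any one row does not change $w$;
\item permuting the rows permutes the $w_i$ in the same way.
\end{itemize}
The chosen row $W$ is drawn from $w(A)$, so $\E w_i=1/n$. For a deterministic rule, $w(A)$ is almost surely a unit vector. The weights allow random breaking of ties. Any other common distribution of the entries is covered by writing them as functions of uniform variables.

A \emph{score rule} chooses the row with the least value of $f(A_{i1},\dots,A_{ik})$, where $f$ is a symmetric function whose value on a random row has a continuous distribution. The min-max rule has $f=\max$.

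An algorithm reads entries adaptively and may use independent coins. It reads $T$ entries and names a row $I$, or gives up. It succeeds if $I=W$. We require that \emph{the named row has been read in full}. This adds at most $k$ reads, which does not affect our asymptotic statements.

An algorithm that almost surely returns the min-max \emph{value} $v$ meets the requirement automatically. Given what it has seen, all unread entries exceed $v$ with positive probability, so $v$ must be the maximum of a fully read row.

In the first model of reading, the algorithm may ask for any entry. In the second, it may switch between rows freely but reads each row from left to right. The models are equivalent for symmetric rules. To see this, run an algorithm of the first kind on a matrix $A'$ filled in on demand. When it asks for its $t$-th entry from row $i$, put $A_{it}$ in the requested place. At the end, fill the remaining places of each row with its unread entries, in order. Each place receives a fresh uniform number, so $A'$ has law $P$ independently of the coins, and $w(A')=w(A)$. Hence the joint law of $(T,I,W)$ is preserved.

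In the same way we can supply the $r$-th row that the algorithm opens from row $r$ of $A$. Then $T\le B$ implies $I\le B$, and so
\begin{equation}\label{trivial}
P(I=W,\ T\le B)\le B/n .
\end{equation}

From now on we use the second model, and we let the algorithm begin with a uniformly random permutation of the rows. It then treats all rows alike. Let $\tau_i$ be the number of entries read from row $i$. With the coins and the other rows fixed, $\tau_i$ is a \emph{stopping time}: the event $\tau_i>j$ depends only on the first $j$ entries of row $i$.

We write
$$
\ell=\log n,\qquad \theta(z)=1-e^{-z/k},\qquad \kappa=\frac1{\theta(\ell)}=\frac{1}{1-n^{-1/k}} .
$$
The inequalities $x/(1+x)\le1-e^{-x}\le\min(1,x)$ and the concavity of $\theta$ give, for $z\ge0$,
\begin{equation}\label{kappa}
\max(1,k/\ell)\le\kappa\le1+k/\ell,\qquad
\min(1,z/\ell)\le\kappa\,\theta(z)\le\max(1,z/\ell).
\end{equation}
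All constants in $O(\cdot)$ are absolute.

\section{One row}

For a law with bounded density on a unit cube, and disjoint groups of coordinates $Z$ and $V$, let $K(Z\mid V)$ be the mean logarithm of the conditional density of $Z$ given $V$. This is a conditional relative entropy, and we use its standard properties. It is nonnegative, satisfies the chain rule, and does not decrease when $V$ is enlarged. By Pinsker's inequality, replacing $Z$ with fresh uniform coordinates changes the law of $(Z,V)$ by at most $\sqrt{K(Z\mid V)/2}$ in total variation.

In this section $R$ is a law on $[0,1]^k$ with a symmetric density bounded by $e^D$, and $\tau\in\{0,\dots,k\}$ is a stopping time. Let $\rho_j$ be the density of the first $j$ coordinates, with $\rho_0=1$. By symmetry, the numbers $K(x_j\mid x_1,\dots,x_{j-1})$ do not decrease with $j$. Their sum is at most $D$, so
\begin{equation}\label{han}
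\E_R\log\rho_j\le jD/k .
\end{equation}
This is Han's inequality [10]. Its first consequence is a form of the Loomis--Whitney inequality [11].

\begin{lemma}\label{exact}
If $R(\tau=k)=1$, then for $0\le j<k$
$$P(\tau>j)\ge P(\rho_j>0)\ge e^{-jD/k}.$$
\end{lemma}

\begin{proof}
We have $\E[\rho_j;\,\tau\le j]=R(\tau\le j)=0$, which gives the first inequality. The second follows from $P(\rho_j>0)=\E_R(1/\rho_j)$, Jensen's inequality and (\ref{han}).
\end{proof}

The next lemma allows the algorithm to abandon a row of law $R$ with any probability. Its proof combines restarts with a backward maximum of likelihood ratios, as in Page's change-detection scheme [12]. The maximum is then estimated as in Doob's $L\log L$ inequality.

\begin{lemma}\label{restart}
For every stopping time $\tau$ and $1\le m\le k$,
$$
R(\tau\ge m)\le\Gamma(D,m)\,\E\min(\tau,m),
$$
where
$$
\Gamma(D,m)=\theta(D)+\frac{2+\log(1+m\theta(D))}{m}.
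$$
\end{lemma}

\begin{proof}
The event $\tau>0$ depends on no entry, so we may assume $\tau\ge1$. We may also replace $\tau$ by $\min(\tau,m)$. Put
$$H_j=\max(\rho_0,\dots,\rho_j),\qquad a=\E H_{m-1}\ge1 .$$

Take an infinite sequence $X_1,X_2,\dots$ of independent uniform variables, and cut it into blocks by applying $\tau$ repeatedly. Let $v_t$ be the probability of a cut just after $X_t$, with $v_0=1$. The block lengths are independent copies of $\tau$. The blocks starting at the cuts $t<m$ have total length at least $m$, so Wald's identity gives
$$\sum_{t<m}v_t\ge m/\E\tau .$$

Let $m-1-J$ be the last cut not exceeding $m-1$. We have $J=j$ exactly when there is a cut at $m-1-j$ and the next block is longer than $j$. Therefore
$$
\E\,\rho_J(X_{m-J},\dots,X_{m-1})=\sum_{j<m}v_{m-1-j}\,R(\tau>j)\ge\frac{m\,R(\tau\ge m)}{\E\tau}.
$$
Each $\rho_j$ is symmetric, so the variable on the left is at most
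$$\max_{j<m}\rho_j(X_{m-1},X_{m-2},\dots,X_{m-j}).$$
This maximum has the law of $H_{m-1}$. Thus $R(\tau\ge m)\le(a/m)\,\E\tau$.

It remains to estimate $a$. Let $\delta_j=\log(H_j/H_{j-1})$. Either $\delta_j=0$ or $H_j=\rho_j$, so $H_j-H_{j-1}=\rho_j(1-e^{-\delta_j})$. Bounding the concave function $1-e^{-x}$ by its tangent at $d=D/k$, we get
\begin{align*}
a&=1+\sum_{j=1}^{m-1}\E_R(1-e^{-\delta_j})\\
&\le1+(m-1)\theta(D)+e^{-d}\bigl(\E_R\log H_{m-1}-(m-1)d\bigr).
\end{align*}
By (\ref{han}) and Jensen's inequality, the last bracket is at most
$$
\E_R\log\frac{H_{m-1}}{\rho_{m-1}}\le\log\E_R\frac{H_{m-1}}{\rho_{m-1}}\le\log a .
$$
So $a\le1+\gamma+\log a$, where $\gamma=m\theta(D)$. Since $\log a\le a/2$, we have $a\le2(1+\gamma)$. Substituting this in the logarithm gives $a\le\gamma+2+\log(1+\gamma)$.
\end{proof}

\section{Calculations}

\subsection{Two mean values}

Let $p$ be the least of $n-1$ independent uniform variables. The beta integral gives $\E p^x=\prod_{r=1}^{n-1}r/(r+x)$. Put $\mu_1=k$ and
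$$
\mu_n=\sum_{j=0}^{k-1}\E p^{j/k}=\sum_{j=0}^{k-1}\prod_{r=1}^{n-1}\frac{rk}{rk+j},\qquad L_{nk}=n\mu_n .
$$
In this notation the formula of [1] is $M_{nk}=\mu_1+\dots+\mu_n$. The terms do not increase, so $L_{nk}\le M_{nk}$.

For $0\le x\le1$ we have $(en)^{-x}\le\E p^x\le n^{-x}$, by $1+x/r\le e^{x/r}$ and by Jensen's inequality. Summing geometric series and using (\ref{kappa}), we get
$$
\mu_n\ge\Bigl(1-\frac1{en}\Bigr)\frac{\kappa\ell}{\ell+1},\qquad
\mu_i\le\frac{\kappa\ell}{\log i}\quad(2\le i\le n).
$$
For $i\ge\sqrt n$ the second bound is at most $\kappa(1+2\log(n/i)/\ell)$. For $i<\sqrt n$ we use $\mu_i\le k\le\kappa\ell$. Since $\sum_{i\le n}\log(n/i)\le n$, it follows that
\begin{equation}\label{asym}
L_{nk}=n\kappa\,(1+O(1/\ell)),\qquad M_{nk}=n\kappa\,(1+O(1/\ell)).
\end{equation}

\subsection{Arbitrary symmetric rules}

Fix a symmetric rule, an algorithm and a budget $0\le B\le M_{nk}$. We prove that
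\begin{equation}\label{main}
P(I=W,\ T\le B)\le\frac{B}{M_{nk}}+O(\ell^{-1/8}\log\ell)
\end{equation}
for large $n$. If $k<\ell/\log\ell$, then $\kappa=1+O(1/\ell)$, and (\ref{main}) follows from (\ref{trivial}) and (\ref{asym}). So let $k\ge\ell/\log\ell$. By (\ref{kappa}),
\begin{equation}\label{gain}
k/\kappa\ge\ell/(1+\log\ell).
\end{equation}
Cut the algorithm off so that $\sum_i\tau_i\le B$ on every matrix, and put
$$
b=\frac{B}{n-1}=O(\kappa),\qquad m=\lceil\kappa\ell^{1/8}\rceil .
$$

Let $Q$ be the law of $A$ given $W=1$. Its density is $nw_1$. Let $Q_1$ be obtained from $Q$ by replacing row 1 with a fresh uniform row. If $Y$ denotes rows $2,\dots,n$, then $Q_1$ has density
$$
n\,q(Y)\le n,\qquad q(Y)=\int w_1(x,Y)\,dx .
$$
This density is invariant under permutations inside rows and under permutations of rows $2,\dots,n$. Hence $\E_{Q_1}\tau_i\le b$ for $i\ge2$.

To use Lemma \ref{restart} we need a similar bound for row 1. Symmetry does not give it, because under $Q_1$ the other rows may reveal which row was replaced, for instance through a checksum. The next lemma shows that an algorithm with our budget gains almost nothing from this. Its use of the chain rule is similar to that in [13].

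\begin{lemma}\label{hidden}
$\E_{Q_1}\min(\tau_1,m)\le b+O(\kappa\,\ell^{-1/8}\log\ell)$.
\end{lemma}

\begin{proof}
Put
$$
s=\lceil\kappa\ell^{1/4}\rceil,\quad h=\lfloor k/2\rfloor,\quad u=\lceil\ell^{3/4}\rceil,\quad U=\{2,\dots,u+1\}.
$$
For large $n$ we have $u<n$ and, by (\ref{gain}), $m\le s\le h$. For $i\in U$, let $V_i$ consist of all rows outside $U$ and the first $h$ entries of each row in $U\setminus\{i\}$. Let $Z$ be the first $s$ entries of row 2, and let $\Delta=K(Z\mid V_2)$ under $Q_1$.

We first bound $\Delta$. In each row of $U$, take $\lfloor h/s\rfloor$ disjoint blocks of $s$ entries among its last $k-h$ entries. Reveal the rows outside $U$ and the first $h$ entries of the rows in $U$, and then reveal the blocks one at a time. When a block $Z'$ of row $i$ is revealed, $V_i$ is already known. Its term in the chain rule is therefore at least $K(Z'\mid V_i)$, which equals $\Delta$ by the two symmetries of $Q_1$. The sum of all terms is at most $\ell$, because the density is at most $n$. With (\ref{gain}) this gives
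\begin{equation}\label{Delta}
\Delta\le\frac{\ell}{u\lfloor h/s\rfloor}=O(\ell^{-1/2}\log\ell).
\end{equation}

Now halt the algorithm whenever it is about to read entry $h+1$ of one of the rows $3,\dots,u+1$. Let $\tau_i'\le\tau_i$ be the new counts. By Markov's inequality,
\begin{equation}\label{halt}
Q_1(\tau_1'\ne\tau_1)\le ub/h=O(\ell^{-1/4}\log\ell).
\end{equation}

Let $Q_2$ be obtained from $Q_1$ by also replacing row 2 with a fresh uniform row. Both $Q_2$ and the halted algorithm treat rows 1 and 2 alike. So $\tau_1'$ and $\tau_2'$ have the same law under $Q_2$.

By Pinsker's inequality, we can couple $Q_1$ and $Q_2$ so that $(Z,V_2)$ is the same in both matrices except with probability $\sqrt{\Delta/2}$. Use the same coins in both runs of the halted algorithm. If $(Z,V_2)$ agrees and the first run has $\tau_2'\le s$, then that run sees nothing outside $(Z,V_2)$, and the runs coincide. Thus they differ with probability at most
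$$
\varepsilon=\sqrt{\Delta/2}+b/s=O(\ell^{-1/4}\log\ell),
$$
by (\ref{Delta}). Consequently
\begin{align*}
\E_{Q_1}\min(\tau_1',m)&\le\E_{Q_2}\min(\tau_1',m)+m\varepsilon\\
&=\E_{Q_2}\min(\tau_2',m)+m\varepsilon\\
&\le\E_{Q_1}\tau_2+2m\varepsilon\le b+2m\varepsilon .
\end{align*}
Passing from $\tau_1'$ to $\tau_1$ adds at most $m$ times the probability in (\ref{halt}). Since $m=O(\kappa\ell^{1/8})$, the lemma follows.
\end{proof}

The named row is read in full, so by symmetry
$$
P(I=W,\ T\le B)\le\sum_i\E[w_i;\,\tau_i=k]=Q(\tau_1=k)\le Q(\tau_1\ge m).
$$
The rows $Y$ have the same density $nq(Y)$ under $Q$ and $Q_1$. The event $q(Y)<1/(n\ell)$ therefore has probability at most $1/\ell$. Outside this event, the $Q$-law of row 1 given $Y$ has the symmetric density $w_1(\cdot,Y)/q(Y)\le n\ell$. We fix $Y$ and the coins, apply Lemma \ref{restart} with $D=\ell+\log\ell$, and average:
$$
Q(\tau_1\ge m)\le\frac1\ell+\Gamma(D,m)\,\E_{Q_1}\min(\tau_1,m).
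$$
By (\ref{kappa}), $\kappa\,\Gamma(D,m)\le1+O(\ell^{-1/8}\log\ell)$. By (\ref{asym}), $b/\kappa=B/M_{nk}+O(1/\ell)$. Lemma \ref{hidden} now gives (\ref{main}).

\subsection{The interrupted min-max algorithm}

Stop the row-by-row algorithm when the budget $B\le M_{nk}$ is used up, and name the best fully read row. Take $n$ large, $n_0=\lceil n/\ell^2\rceil$ and $\alpha=(\ell^3/n)^{1/k}$. The first $n_0$ rows cost at most $n_0k=O(n\kappa/\ell)$. One of them has maximum at most $\alpha$, except with probability $(1-\ell^3/n)^{n_0}\le1/n$.

In that case each later row is left no later than at its first entry above $\alpha$. Its cost is bounded by a geometric variable, and these variables are independent, with mean
$$\kappa'=\frac1{1-\alpha}=\kappa\,(1+O(\ell^{-1}\log\ell))$$
and variance at most $\kappa'^2$. Let $N=\lfloor(B-n_0k-n\kappa/\ell)/\kappa'\rfloor$. If $N>0$, Chebyshev's inequality shows that the first $\min(N,n)$ rows are finished within the budget, except with probability $O(\ell^2/n)$. The index of the min-max row is uniform, and the algorithm succeeds if that row is finished. So its success probability is at least
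\begin{equation}\label{attain}
\frac{\min(N,n)}{n}-O(\ell^2/n)\ge\frac{B}{M_{nk}}-O(\ell^{-1}\log\ell).
\end{equation}
This bound is trivial if $N\le0$.

\subsection{Score rules}

Composing $f$ with its distribution function, we may assume that the score of a random row is uniform on $[0,1]$. The set $S_p=\{f<p\}$ is then symmetric and has measure $p$.

\paragraph{No errors.}
Suppose that the algorithm succeeds almost surely. Fix the coins and all rows except row $i$, and let $p$ be the least score of these rows. For almost every such choice, $\tau_i=k$ almost everywhere on $S_p$. Lemma \ref{exact}, with $R$ uniform on $S_p$, shows that $\tau_i>j$ has conditional probability at least $p^{j/k}$ for $j<k$. Averaging and summing over $j$ and $i$, we obtain
\begin{equation}\label{lower}
\E T\ge n\mu_n=L_{nk}.
\end{equation}

For the min-max rule, the least maximum of the other rows is $p^{1/k}$. The best-first algorithm continues row $i$ after $j$ entries only if all of them are at most $p^{1/k}$. This has probability $p^{j/k}$, so the algorithm attains (\ref{lower}). The same holds if $f$ almost surely orders the rows as $\max_jg(A_{ij})$ does. Indeed, the absence of ties forces $g(A_{ij})$ to have a continuous distribution, and we run the algorithm on these numbers.

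Conversely, suppose that (\ref{lower}) is an equality. We show that $f$ has this form, which is trivial for $k=1$. For $k\ge2$, Lemma \ref{exact} with $j=1$ must be an equality for almost every $p\in(0,1)$. So the set $G_p=\{\rho_1>0\}\subset[0,1]$ has measure $p^{1/k}$. By symmetry $S_p\subset G_p^k$ up to a null set. The two measures are equal, so $S_p=G_p^k$ up to a null set. Take a countable dense set of such $p$. The corresponding sets $G_p$ increase with $p$, up to null sets. Define $g(x)=\inf\{p:x\in G_p\}$ over this countable set, with $\inf\emptyset=1$. Then $f(x_1,\dots,x_k)=\max_jg(x_j)$ almost everywhere.

\paragraph{Errors allowed.}
Fix $\lambda>0$, and let $R$ be uniform on $S=S_{\lambda/n}$. Uniformly in $k$, every stopping time satisfies
$$R(\tau=k)\le(1+o(1))\,\E\tau/\kappa .$$
For $k\ge\ell/\log\ell$ this is Lemma \ref{restart} with $m=k$ and $D=\log(n/\lambda)$, since $\kappa\theta(D)\to1$ and $k\theta(D)\to\infty$. For smaller $k$ we have $\kappa\to1$, and $R(\tau=k)\le\E\tau$ because either $\tau\equiv0$ or $\tau\ge1$.

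If the algorithm succeeds, then either no row lies in $S$ or some row in $S$ has been read in full. Applying the last bound to each row and using (\ref{asym}), we get
\begin{equation}\label{errors}
P(I=W)\le e^{-\lambda}+(\lambda+o(1))\frac{\E T}{M_{nk}} .
\end{equation}

\subsection{A rule with less symmetry}

Let $k=n$. Split the binary digits of each entry into two independent uniform numbers $A'_{ij}$ and $A''_{ij}$. Let row $i$ point to the column with the largest $A'_{ij}$, and let column $j$ point to the row with the largest $A''_{ij}$. The $2n$ pointers are independent and uniform. Define the length of a cycle of pointers as its number of rows. Among the rows on the longest cycles, choose the one with the least maximum. On the null set where ties occur, choose a uniform row. This rule treats the rows alike and is invariant under permutations of whole columns.

Take $\omega\ge4$ and $t=\lceil\omega\sqrt n\rceil$. The algorithm makes $2t$ visits to lines, that is, rows or columns. It starts at a random row. On a new line, it reads the whole line and follows its pointer. On a line visited before, it jumps to a random row. At the end it applies the rule to the cycles whose lines it has all read. It reads at most $2nt$ entries.

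The mean number of cycles of length $r$ is
$$\frac1r\prod_{i<r}\Bigl(1-\frac in\Bigr)^2\le\frac1r\,e^{-r(r-1)/n}.$$
Condition on the presence of one particular cycle of length $r$. Until it is hit, each visit hits it with probability $r/n$. Once it is hit, the next $2r-1$ visits complete it. So if $r\le t/2$, it is missed with probability at most $e^{-rt/n}$. If $r>t/2$, then $r-1\ge t/4$. In both cases the mean number of missed cycles of length $r$ is at most $r^{-1}e^{-rt/(4n)}$. With $r_0=\sqrt{n/\omega}$, the probability of missing some cycle of length at least $r_0$ is thus at most
$$\frac{4n}{tr_0}\le\frac4{\sqrt\omega}.$$

To see that such a cycle exists, follow the pointers from row 1 until a line repeats, and put $N=\lceil\omega^{1/4}\sqrt n\rceil$. There is no repetition in $2N$ steps with probability at most $e^{-N^2/(2n)}$. Each step closes a cycle of length below $r_0$ with probability at most $r_0/n$. Altogether, the algorithm fails with probability at most
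\begin{equation}\label{cycle}
\frac4{\sqrt\omega}+e^{-\sqrt\omega/2}+\frac{2Nr_0}{n}=O(\omega^{-1/4}).
\end{equation}

\section{Results}

In all statements the entries are independent and uniform. Algorithms may be adaptive and randomized, and they read the named row in full. Inequalities (\ref{main}) and (\ref{attain}) give the main theorem.

\begin{theorem}\label{T1}
For every symmetric rule, every algorithm and $0\le c\le1$,
$$
P(I=W,\ T\le cM_{nk})\le c+O\!\left(\frac{\log\log n}{(\log n)^{1/8}}\right)
$$
as $n\to\infty$, uniformly in $k$, $c$, the rule and the algorithm. For the min-max rule, the row-by-row algorithm cut off at $cM_{nk}$ reads succeeds with probability at least $c-O(\log\log n/\log n)$.
\end{theorem}

For score rules, Section 4.4 also gives sharp information on the mean. Part (b) below is (\ref{errors}) with $\lambda=\log(1/c)$.

\begin{theorem}\label{T2}
Consider a score rule with score $f$.

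(a) For all $n\ge2$ and $k\ge1$, every algorithm that succeeds almost surely satisfies
$$
\E T\ge L_{nk}=n\sum_{j=0}^{k-1}\prod_{r=1}^{n-1}\frac{rk}{rk+j}=n\,(M_{nk}-M_{n-1,k}).
$$
Equality is possible if and only if $f$ almost surely orders the rows as $\max_jg(A_{ij})$ does for some function $g$. The best-first algorithm then attains it.

(b) For fixed $0<c<1$, an algorithm with $\E T\le cM_{nk}$ succeeds with probability at most $c+c\log(1/c)+o(1)$ as $n\to\infty$, uniformly in $k$ and $f$. In particular, success probability $1-o(1)$ requires $\E T\ge(1-o(1))M_{nk}$.
\end{theorem}

So in the best case each row costs, on average, what the last row costs in the algorithm of [1]. Here are a few values.
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc}
(n,k)&(2,2)&(2,3)&(3,2)&(3,3)&(4,4)\\ \hline
L_{nk}&3\frac13&4\frac7{10}&4\frac35&6\frac{39}{140}&9\frac{11773}{15015}\\
M_{nk}&3\frac23&5\frac7{20}&5\frac15&7\frac{31}{70}&12\frac{6493}{45045}
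\end{array}
$$
By (\ref{asym}), both numbers equal $n/(1-n^{-1/k})$ up to a factor $1+O(1/\log n)$, uniformly in $k$.

Theorem \ref{T1} needs both symmetries. The row with the least first entry is found and read in $n+k-1$ reads. The row with index $\lceil n\max_jA_{1j}^k\rceil$ is uniformly distributed, and is found and read in at most $2k$ reads. By (\ref{cycle}), even invariance under all permutations of rows and of whole columns is not enough.

\begin{theorem}\label{T3}
For $k=n$ there is a rule that treats the rows alike, is invariant under permutations of whole columns, and has the following property. For every $\omega\ge4$, some algorithm finds the chosen row with probability $1-O(\omega^{-1/4})$ in at most $2n\lceil\omega\sqrt n\rceil$ reads.
\end{theorem}

For comparison, $M_{nn}\sim n^2/\log n$.

Two questions remain. For a general symmetric rule and success probability $1-o(1)$, integrating Theorem \ref{T1} over $c$ gives $\E T\ge(\frac12-o(1))M_{nk}$. We have proved the constant $1$ in place of $\frac12$ only for score rules. We also do not know whether the exponent $3/2$ in Theorem \ref{T3} is the least possible.

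\end{document}
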